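# Minimax-Optimal Regret for Online Influence Maximization under Linear Thresholds on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online influence maximization, a learner repeatedly seeds $k$ nodes of an $n$-node network with unknown weights and observes when each node becomes active. Under the linear threshold model, Li et al. (2020) obtained $\tilde O(n^{9/2}\sqrt T)$ regret, and the optimal dependence on $n$ has remained open. We prove an upper bound of $\tilde O(n\sqrt{nkT}+n^7)$ on every directed graph, with no assumption on the weights. The leading term does not depend on the number of edges, even on dense graphs with cycles, where there are $\Theta(n^2)$ unknown parameters. Our lower bounds show that the long-horizon minimax regret is $\tilde\Theta(n^{3/2}\sqrt T)$ for every fixed $k$. When seeds must come from a prescribed set, it is $\tilde\Theta(n\sqrt{nkT})$ for all $k\le n/200$. The analysis starts from the local, variance-weighted expansion of the regret that Abeille, Faury and Calauzènes (2021) developed for logistic bandits. Its main new ingredient is an inequality showing that the $n$ regression problems of a network together cost only as much as one of them, up to a logarithm.

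## 1 INTRODUCTION

**Motivation.** Influence maximization asks for a few seed nodes from which a diffusion reaches as much of a network as possible (Kempe et al., 2003). One of its two standard models is the Linear Threshold (**LT**) model, in which a node becomes active once the total weight of its active in-neighbors passes a random threshold. In the online problem the weights are unknown and must be learned from the learner's own campaigns. Activations are caused by groups of neighbors, so the natural feedback is *node-level*: the learner sees who became active and when.

**Non-Linearity in LT.** Each node poses a linear regression problem with up to $n$ parameters, and the spread is a polynomial of degree up to $n$ in all the weights. An error at one node can affect every other node. Worst-case sensitivity bounds therefore accumulate several powers of $n$. Cycles add a second difficulty. A node can activate its own in-neighbors, so the regressions at different nodes see different inputs within one cascade.

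**Recent Work.** To our knowledge, the best published polynomial guarantee of order $\sqrt T$ is the $\tilde O(n^{9/2}\sqrt T)$ bound of Li et al. (2020); see Table 1 of Zhang et al. (2022). Treating each seed set as a separate arm gives $O(n^{1+k/2}\sqrt T)$. Neither bound says whether a dense network is harder to learn than a sparse one.

Abeille et al. (2021) removed a similar pessimism from logistic bandits by expanding the regret around the true parameter. They measure the first-order term in the local Fisher geometry, where the sensitivity of the reward is offset by the information in the observations. The second-order term is only a transitory cost. We carry this idea over to networks.

**Contributions.** We **(1)** show that Thompson sampling has Bayesian regret $\tilde O(n\sqrt{nkT})$ plus a term polylogarithmic in $T$, on every graph and for every prior on a fine grid. We **(2)** deduce the same bound for the worst-case regret, and **(3)** prove lower bounds that match it for fixed $k$, and for growing $k$ when seeds are restricted. We also **(4)** give an explicit optimistic algorithm with an instance-dependent bound that is at most $\tilde O(n^{5/2}\sqrt T)$ at every horizon.

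## 2 PRELIMINARIES

**Notations.** The letters $c,C$ denote positive universal constants. The notations $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $n$ and $T$. For laws $P,Q$ on a finite set, we write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and recall that $H^2(P,Q)\le \mathrm{KL}(P\|Q)$. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1 Setting

The learner knows a directed graph on a set $V$ of $n\ge2$ nodes, with $m\ge1$ edges, no self-loops, and in-degrees $d_v$. Weights may vanish, so an unknown graph can be treated as the complete graph. We write
$$\mathfrak d=\sum_v d_v^2\le n^3 .$$

Each node $v$ has unknown weights $w_v(u)\ge0$ on its in-neighbors, with sum at most one. We put the remaining mass on a symbol $\bot$. Thus $w_v$ is a probability distribution, and $w_v(A)$ denotes the mass of a set $A$.

Given a seed set $S$, the nodes draw independent uniform thresholds in $[0,1]$. Set $U_0=S$, and obtain $U_{\tau+1}$ from $U_\tau$ by adding every $v$ whose threshold is at most $w_v(U_\tau)$. The *layers* are $A_0=S$ and $A_\tau=U_\tau\setminus U_{\tau-1}$. The *cascade* $Y=(A_0,A_1,\dots)$ has law $P_w^S$ and final set $F=\bigcup_\tau A_\tau$. The *spread* is $\sigma_w(S)=\mathbb E|F|$.

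At round $t$ the learner picks $S_t$ from a known family $\mathcal S$, with $|\mathcal S|\ge2$, and observes a fresh cascade drawn from $P_{w_\star}^{S_t}$. Let $S_\star(w)$ be a fixed maximizer of $\sigma_w$ over $\mathcal S$. The horizon $T$ is known, and
$$\mathrm{Regret}_{w_\star}(T)=\mathbb E\sum_{t=1}^T\big[\sigma_{w_\star}(S_\star(w_\star))-\sigma_{w_\star}(S_t)\big].$$

Let $\mathsf M_T(n,k)$ be the largest minimax regret over $n$-node graphs when $\mathcal S$ contains all sets of at most $k$ nodes. Define $\mathsf M^{\rm el}_T(n,k)$ in the same way, except that seeds must lie in a known set of *eligible* nodes, over which we also maximize. In both cases $\log|\mathcal S|\le k\log(en/k)$.

### 2.2 Related Work

**Online Influence Maximization.** Most results concern the independent cascade model with edge-level feedback (Wang and Chen, 2017), for which Liu et al. (2022b) developed variance-aware bounds. Zhang et al. (2022) study that model with node-level feedback. Vaswani et al. (2017) allow general diffusions, but use a surrogate objective and observe the reach of each seed separately. Feng and Chen (2023) study related causal bandits on acyclic graphs.

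**Logistic Bandits.** Faury et al. (2020) and Abeille et al. (2021) replaced global slope bounds by local variances. From the latter we take the separation of a permanent and a transitory regime, optimism over sublevel sets of the log-loss, and the device of bounding variance and information terms by the regret itself. Optimistic likelihood methods were developed further by Liu et al. (2022a).

**A Bayesian Perspective.** We use the information-theoretic analysis of Russo and Van Roy (2016), together with their eluder and confidence-set arguments (2013, 2014). The passage to worst-case regret follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

**Percolation Tools.** Tracing influence backward from a target is due to Borgs et al. (2014), and our gradient formula is of Margulis–Russo type. Controlling pivotal nodes by an exploration martingale is in the spirit of Aizenman et al. (1987).

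### 2.3 Outline and Contributions

Section 3 defines the algorithms. Section 4 states the results:

- Theorem 1 gives an upper bound whose leading term does not depend on the edges.
- Theorem 2 gives the lower bounds, and Corollary 1 the resulting minimax rates.
- Proposition 2 gives an instance-dependent bound that covers the transitory regime.

Section 5 explains the main arguments, and Section 6 passes from priors to worst-case guarantees. The remaining proofs are in the appendix.

## 3 ALGORITHMS

### 3.1 Confidence Set

Let $N=n^3T^2$ and $\Lambda=\log N$. Let $\mathcal W_v$ contain the distributions that give each in-neighbor of $v$, and $\bot$, a positive multiple of $1/N$. The algorithms work on the grid $\mathcal W=\prod_v\mathcal W_v$. This costs at most $3$ in regret (Lemma 2).

A cascade assigns a *cell* $C_v$ to each node:

- $C_v=A_{\tau-1}$ if $v\in A_\tau$ with $\tau\ge1$;
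- $C_v=(V\cup\{\bot\})\setminus F$ if $v\notin F$;
- $C_v=V\cup\{\bot\}$ if $v\in S$.

As shown in Appendix A, the likelihood is
$$P_w^S(Y)=\prod_v w_v(C_v).\tag{1}$$
Write $C_{s,v}$ for the cell of $v$ in round $s$, and let $\mathcal L_{t,v}(a)=-\sum_{s<t}\log a(C_{s,v})$. With $\beta_v=(d_v+2)\Lambda$, define
$$\mathcal C_t=\Big\{w\in\mathcal W:\ \mathcal L_{t,v}(w_v)\le\min_{a\in\mathcal W_v}\mathcal L_{t,v}(a)+\beta_v\ \text{ for all }v\Big\}.$$

**Proposition 1.** *There is a universal $C_0\ge1$ such that the following holds with $\Gamma=C_0\,\mathfrak d\,\Lambda^4$. Let $w_\star\in\mathcal W$ be fixed or drawn from a prior, and consider any policy.*

1. *With probability at least $1-1/N$, we have $w_\star\in\mathcal C_t$ for all $t$.*
2. *Suppose that $w_t\in\mathcal W$ is selected before the cascade of round $t$, with $\mathbb P(w_t\notin\mathcal C_t)\le1/N$. Then*
$$\mathbb E\sum_{t=1}^T\mathrm{KL}\big(P_{w_\star}^{S_t}\,\|\,P_{w_t}^{S_t}\big)\le\Gamma .$$

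The proof is in Appendix B.

### 3.2 Algorithms

> **Algorithm 1 (TS-LT).** The input is a prior on $\mathcal W$. At each round:
> 1. (*Learning*) Sample $w_t$ from the posterior given by (1).
> 2. (*Planning*) Play $S_t=S_\star(w_t)$.

> **Algorithm 2 (OFU-LT).** At each round:
> 1. (*Learning*) Compute $\mathcal C_t$.
> 2. (*Planning*) Choose $(S_t,w_t)$ to maximize $\sigma_w(S)$ over $\mathcal S\times\mathcal C_t$, and play $S_t$.

## 4 MAIN RESULTS

**General Regret Upper Bound.**

**Theorem 1.** *For any graph and any family $\mathcal S$, define*
$$R^{\rm perm}(T)=8\,n^{3/2}\sqrt{T\,\log|\mathcal S|\,\log(4\Gamma)},\qquad R^{\rm trans}(T)=Cn\Lambda\Gamma^2=\tilde O(n\,\mathfrak d^2).$$

1. *For every prior on $\mathcal W$, the regret of TS-LT, averaged over that prior, is at most $R^{\rm perm}(T)+R^{\rm trans}(T)$.*
2. *There is a policy such that $\mathrm{Regret}_{w_\star}(T)\le R^{\rm perm}(T)+R^{\rm trans}(T)+3$ for all weights $w_\star$.*

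Part 1 is proved in Appendix D.1 and part 2 in Section 6. Since $\log(4\Gamma)=O(\log n+\log\Lambda)$, the permanent term is $\tilde O(n\sqrt{nkT})$ for $k$ seeds, whatever the edges are.

**The Long-Term Regret is Minimax.**

**Theorem 2.** *Let $1\le k\le n/200$.*

1. *If $T\ge n/k$, then $\mathsf M_T(n,k)\ge c\,n\sqrt{nT/k}$.*
2. *If $T\ge n^3/k$, then $\mathsf M_T^{\rm el}(n,k)\ge c\,n\sqrt{nkT}$.*

The proof is in Appendix E. For $T\ge n^{11}$ we have $n\mathfrak d^2\le n^{3/2}\sqrt T$, which gives the following.

**Corollary 1.** *Let $k\le n/200$ and $T\ge n^{11}$. Then $\mathsf M_T^{\rm el}(n,k)=\tilde\Theta(n\sqrt{nkT})$. If $k$ is fixed, or polylogarithmic in $n$, then also*
$$\mathsf M_T(n,k)=\tilde\Theta\big(n^{3/2}\sqrt T\big).$$

The instance in part 1 of Theorem 2 is acyclic and has in-degree at most two. So for fixed $k$ and long horizons, the complete graph is no harder than this sparse graph, up to logarithms.

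**Transitory Regret.** The next bound is useful before the permanent term dominates.

**Proposition 2.** *Let $\sigma_\star=\sigma_{w_\star}(S_\star(w_\star))$. For all weights $w_\star$, OFU-LT satisfies*
$$\mathrm{Regret}_{w_\star}(T)\le4\sqrt{\sigma_\star(n-\sigma_\star)\,\Gamma T}+Cn\Gamma .$$

The proof is in Appendix D.2. Since the regret never exceeds $nT$, this gives $\tilde O(n\sqrt{\mathfrak dT})\le\tilde O(n^{5/2}\sqrt T)$ at every horizon.

## 5 HIGH LEVEL IDEAS

### 5.1 Key Arguments behind Theorem 1

The LT model has an equivalent description in which each node picks one random parent. A target $z$ becomes active exactly when its chain of ancestors meets the seeds.

We expand the spread around the true weights. The remainder is at most $2n$ times a KL divergence, so Proposition 1 makes it transitory. For a perturbation $M$, the first-order change in the activation probability of $z$ is
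$$\sum_v\mathbb E\big[\mathbf 1\{\text{the chain from }z\text{ reaches }v\text{ without meeting }S\}\;M_v(F^{-v})\big],$$
where $F^{-v}$ is the final set when $v$ is prevented from activating.

The summand at $v$ is a regression problem with input $F^{-v}$. Its cost is a sum, over observations, of *leverage times variance*. Leverages sum to at most $n$ at each node, so treating the nodes separately gives $n^2$. On a graph with cycles the regressions cannot simply be merged, since $F^{-v}$ depends on $v$.

Three facts resolve this.

1. The leverage at $v$ does not depend on the parent of $v$, and the variance contains the probability that this parent is inactive. The cost can therefore be evaluated on the event that the whole chain from $z$ is inactive.
2. On that event, blocking a node of the chain changes nothing. All nodes of the chain see the same input, and one common leverage bounds all of theirs.
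3. On the same event, the variance weights along the chain sum to a variable with an exponential tail. They form the drift of a process confined to $[0,1]$.

The total cost is thus $n$ times a logarithm (Proposition 3 in Appendix C). Thompson sampling multiplies it by the entropy of the optimal seed set, which is at most $\log|\mathcal S|$.

### 5.2 Key Arguments behind Theorem 2

For part 1 we use ladders of width two, tuned so that all ladder nodes have the same spread. One rung is then slightly biased. A cascade carries information about a rung only if its two nodes have different activation times, and each seed produces $O(1)$ such rungs on average.

For part 2, many candidates have small weights into an ineligible hub. Another eligible node has weight $1/2$ into the hub and masks their effects. Leaving that node out is informative but costly. As in Abeille et al. (2021), the information is then bounded in terms of the regret.

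## 6 WORST-CASE GUARANTEES THROUGH DUALITY

**Proof of Theorem 1, part 2.** Actions and observations range over finite sets, so there are finitely many deterministic $T$-round policies. The grid is also finite. By part 1, against every prior on $\mathcal W$, some deterministic policy has average regret at most $R^{\rm perm}(T)+R^{\rm trans}(T)$. Von Neumann's minimax theorem gives a mixture of policies with this guarantee at every $w_\star\in\mathcal W$. Lemma 2 extends it to all weights. ∎

**Tractability.** This mixture solves a finite but very large linear program. Our guarantees are statistical, and we claim no polynomial running time. The proof of part 1 uses only that $S_\star$ is a fixed function of the weights. It therefore also applies to a deterministic approximation oracle, with regret measured against that oracle's solution.

## 7 CONCLUSION

For a fixed seed budget and long horizons, online influence maximization under linear thresholds has minimax regret $\tilde\Theta(n^{3/2}\sqrt T)$. In our upper bound, the density of the network affects only the transitory term and a logarithm. Two quantitative questions remain.

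**Large Budgets.** When every node is eligible and $k$ grows polynomially with $n$, our upper and lower bounds differ by a factor $k$.

**Short Horizons.** On dense graphs the transitory term is $\tilde O(n^7)$, which we do not expect to be tight. We have not determined the minimax regret before the permanent regime begins.

## ORGANIZATION OF THE APPENDIX

- Appendix A describes the likelihood and gives first inequalities.
- Appendix B proves Proposition 1.
- Appendix C proves the decoupling inequality.
- Appendix D proves the regret upper bounds.
- Appendix E proves the lower bounds.

## A NOTATIONS AND FIRST INEQUALITIES

**Parents.** Draw independent parents $\mathrm{pa}(v)\sim w_v$, and set $U_{\tau+1}=U_\tau\cup\{v:\mathrm{pa}(v)\in U_\tau\}$. This process has law $P_w^S$ (Kempe et al., 2003). Indeed, in both descriptions, given the past, each inactive node activates independently with probability $w_v(A_\tau)/(1-w_v(U_{\tau-1}))$, where $U_{-1}=\emptyset$. We use parents from now on.

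By induction on $\tau$, a given cascade occurs exactly when $\mathrm{pa}(v)\in C_v$ for all $v$. This proves (1).

The *chain* from $z$ is $z,\mathrm{pa}(z),\mathrm{pa}(\mathrm{pa}(z)),\dots$, followed until it reaches $\bot$ or repeats. Let $\gamma_z$ be its set of nodes. Then $z\in F$ if and only if $\gamma_z\cap S\ne\emptyset$.

**Blocked cascades.** For $v\notin S$, replace $\mathrm{pa}(v)$ by $\bot$ and call the resulting final set $F^{-v}$. The layers of this cascade and the complement of $F^{-v}$ partition the in-neighbors of $v$ together with $\bot$. Call this partition $\mathcal P_v$, discarding empty cells. For $v\in S$, let $\mathcal P_v$ be trivial.

The partition does not depend on $\mathrm{pa}(v)$. The real and blocked cascades agree until $v$ activates, so $C_v$, restricted to these elements, is the cell of $\mathcal P_v$ containing $\mathrm{pa}(v)$. Hence
$$\mathrm{KL}(P_w^S\|P_{w'}^S)=\sum_v\mathbb E_w\sum_{C\in\mathcal P_v}w_v(C)\log\frac{w_v(C)}{w'_v(C)}.\tag{2}$$

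**Score and gradient.** Fix $w\in\mathcal W$. A *direction* $M=(M_v)_v$ consists of signed measures of total mass zero, with $M_v$ supported on the support of $w_v$. Define
$$D_S(M)=\sum_v\frac{M_v(C_v)}{w_v(C_v)},\qquad g_S(M)=\mathbb E_w\big[|F|\,D_S(M)\big].$$
Both are linear in $M$. Conditioning on $\mathcal P_v$ shows that each summand of $D_S(M)$ has mean zero. By (1), $g_S(M)$ is the derivative of $\sigma_{w+\varepsilon M}(S)$ at $\varepsilon=0$.

Let $E_S(z,v)$ be the event that the chain from $z$ reaches $v$ without meeting $S$, endpoints included. It does not depend on $\mathrm{pa}(v)$. On this event, $z\in F$ if and only if $\mathrm{pa}(v)\in F^{-v}$. Outside it, the status of $z$ does not depend on $\mathrm{pa}(v)$. Differentiating the product law of the parents therefore gives
$$g_S(M)=\sum_z\sum_v\mathbb E_w\big[\mathbf 1_{E_S(z,v)}\,M_v(F^{-v})\big].\tag{3}$$

**Lemma 1.** *Let $w,w'\in\mathcal W$, $L=P_{w'}^S/P_w^S$ and $K=\mathrm{KL}(P_w^S\|P_{w'}^S)$. With norms and variances taken under $P_w^S$,*
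$$\|L-1-D_S(w'-w)\|_1\le2K,\tag{4}$$
$$|\sigma_{w'}(S)-\sigma_w(S)-g_S(w'-w)|\le2nK,\tag{5}$$
$$|\sigma_{w'}(S)-\sigma_w(S)|\le2\sqrt{\mathrm{Var}(|F|)\,K}+nK.\tag{6}$$

*Proof.* Write $D=D_S(w'-w)$. By (1) and $\log(1+x)\le x$, both $D-\log L$ and $L-1-\log L$ are nonnegative. Each has mean $K$, which proves (4). Multiplying by $|F|\le n$ gives (5).

For (6), the difference of spreads equals $\mathbb E[(|F|-\sigma_w(S))(L-1)]$. Write $L-1=2(\sqrt L-1)+(\sqrt L-1)^2$. Then use Cauchy–Schwarz and $\mathbb E(\sqrt L-1)^2\le K$. ∎

**Lemma 2.** *For all weights $w$ there is $\tilde w\in\mathcal W$ such that $|\sigma_w(S)-\sigma_{\tilde w}(S)|\le T^{-2}$ for all $S$, and the regrets of any policy under $w$ and $\tilde w$ differ by at most $3$.*

*Proof.* For each in-neighbor $u$, set $\tilde w_v(u)=(\lfloor(N-d_v-1)w_v(u)\rfloor+1)/N$, and give the remaining mass to $\bot$. Then $\tilde w\in\mathcal W$ and $\tilde w_v\ge(1-n/N)w_v$.

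The laws of the parents in one round are thus within $n^2/N$ in total variation. This gives the first claim. Over $T$ rounds, the regrets differ by at most $nT\cdot Tn^2/N+2T\cdot T^{-2}\le3$. ∎

## B CONFIDENCE SETS

We prove Proposition 1. The martingale arguments are conditional on $w_\star$, in a filtration containing all parents of past rounds. Nodes with $d_v=0$ contribute nothing and are ignored.

### B.1 Concentration

Let $\psi(\mu,x)=x^2/(\mu+|x|)$. If $\mu$ and $\mu+x$ lie in $[1/N,1]$, then
$$(\sqrt{\mu+x}-\sqrt\mu)^2\ge\tfrac14\psi(\mu,x),\qquad x-\mu\log(1+x/\mu)\le6\Lambda\,\psi(\mu,x).\tag{7}$$
The first inequality follows from $(\sqrt{\mu+x}+\sqrt\mu)^2\le4(\mu+|x|)$. For the second, put $y=x/\mu$. If $y\ge-1/2$, then $y-\log(1+y)\le y^2/(1+y)\le3y^2/(1+|y|)$. If $y<-1/2$, then $y-\log(1+y)\le\Lambda$ and $y^2/(1+|y|)\ge1/6$.

Let $\mathcal P_{t,v}$ be the partition for node $v$ in round $t$. For $a\in\mathcal W_v$, set
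$$\phi_{t,v}(a)=\sum_{C\in\mathcal P_{t,v}}\psi\big(w_{\star,v}(C),\,a(C)-w_{\star,v}(C)\big)\le2 .$$
Given $\mathcal P_{t,v}$, the ratio $a(C_{t,v})/w_{\star,v}(C_{t,v})$ has mean one. By (7), its square root has mean at most $e^{-\phi_{t,v}(a)/8}$. Writing $\delta_t=\mathcal L_{t,v}(w_{\star,v})-\mathcal L_{t,v}(a)$, we see that
$$e^{\delta_t}\qquad\text{and}\qquad\exp\Big(\tfrac12\delta_t+\tfrac18\sum_{s<t}\phi_{s,v}(a)\Big)$$
are nonnegative supermartingales starting at one.

Since $|\mathcal W_v|\le N^{d_v}$, Ville's inequality and a union bound show that all of them stay below $e^{\beta_v}$, except with probability $2n/N^2\le1/N$. On this event $w_\star\in\mathcal C_t$ for all $t$, which proves part 1. On the same event,
$$\sum_{s<t}\phi_{s,v}(w_v)\le12\beta_v\qquad\text{for all }t,\ v\text{ and }w\in\mathcal C_t.\tag{8}$$

### B.2 Cumulative Divergence

By (2) and (7), the expectation in part 2 is at most $6\Lambda\,\mathbb E\sum_{t,v}\phi_{t,v}(w_{t,v})$. The failure of (8), and the rounds with $w_t\notin\mathcal C_t$, contribute at most $4nT/N\le1$ to this last expectation. We discard those rounds and assume (8).

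Fix $v$, and list the cells of the successive partitions as items $e=1,2,\dots$. There are at most $nT$ items. For an item from round $t$, let $a_e\in\{0,1\}^{d_v+1}$ be its indicator vector, let $\mu_e$ be its mass under $w_{\star,v}$, and let $M_e=w_{t,v}-w_{\star,v}$. Then $\|M_e\|^2\le2$. With $\psi_e(M)=\psi(\mu_e,\langle a_e,M\rangle)$, (8) gives
$$\sum_{e'<e}\psi_{e'}(M_e)\le b:=12\beta_v+2 .$$

Fix $s\in[1/N,1]$. Define $r_e>0$ by $\psi(\mu_e,r_e)=s$, so that $r_e\ge1/N$, and let $y_e=a_e/r_e$. The function $\psi$ increases with $|x|$ and satisfies $\psi(\mu,\lambda x)\ge\lambda^2\psi(\mu,x)$ for $\lambda\in[0,1]$. Therefore
$$\psi_e(M)\ge s\min\{1,\langle y_e,M\rangle^2\},$$
and $\psi_e(M)\ge s$ implies $|\langle y_e,M\rangle|\ge1$.

Distribute the items with $\psi_e(M_e)\ge s$, in order, among $\lceil2b/s\rceil$ buckets. When $e$ arrives, some bucket satisfies $\sum_{e'}\min\{1,\langle y_{e'},M_e\rangle^2\}\le1/2$, and we put $e$ there.

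Before this insertion, the bucket's matrix $\Sigma=\frac14I+\sum_{e'}y_{e'}y_{e'}^\top$ satisfies $M_e^\top\Sigma M_e\le1$. Hence $y_e^\top\Sigma^{-1}y_e\ge1$, and the insertion at least doubles $\det\Sigma$. Since $\|y_e\|^2\le nN^2$, a bucket holds at most
$$(d_v+1)\log_2(1+4n^2TN^2)\le Cd_v\Lambda$$
items.

So at most $Cd_v\Lambda b/s$ items have $\psi_e(M_e)\ge s$. Items with $\psi_e(M_e)<2/N$ contribute at most one in total, and every item contributes at most one. Summing over dyadic $s$ gives
$$\sum_t\phi_{t,v}(w_{t,v})\le Cd_v\Lambda^2b\le C'd_v^2\Lambda^3 .$$
Summing over $v$ and multiplying by $6\Lambda$ proves part 2. ∎

## C THE DECOUPLING INEQUALITY

Throughout this appendix, the parents are drawn from a fixed $w\in\mathcal W$.

### C.1 Revealing a Cascade

Fix $S$. At each step $\tau$, go through the nodes $v\notin U_\tau$ that have an in-neighbor in $A_\tau$, in a fixed order, and reveal whether $\mathrm{pa}(v)\in A_\tau$. Call each such question a *trial*. Different trials use different edges, so there are at most $m$ of them. Processes are held constant after the last trial.

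Let $v_r$ be the node of trial $r$, and let $\mathcal H_r$ be the history of the first $r$ trials. Let $q_r\in(0,1)$ be the probability of failure given $\mathcal H_{r-1}$. Given $\mathcal H_r$, the parents are independent, and $\mathrm{pa}(v)$ has law $w_v$ conditioned on a current cell $C_{v,r}$. Only the cell of $v_r$ changes at trial $r$.

For a function $X$ of the cascade, define the predictable quantity
$$\nabla_rX=\mathbb E[X\mid\mathcal H_{r-1}]-\mathbb E[X\mid\mathcal H_{r-1},\text{ trial }r\text{ fails}].$$
The martingale $\mathbb E[X\mid\mathcal H_r]$ moves by $-\nabla_rX$ on failure and by $q_r\nabla_rX/(1-q_r)$ on success. Thus
$$\mathbb E\sum_r\frac{q_r}{1-q_r}(\nabla_rX)^2\le\|X\|_2^2.\tag{9}$$

The summand of $D_S(M)$ at $v$ is the conditional mean of $M_v(\mathrm{pa}(v))/w_v(\mathrm{pa}(v))$ given the cascade. Consequently
$$\mathbb E[D_S(M)\mid\mathcal H_r]=\sum_v\frac{M_v(C_{v,r})}{w_v(C_{v,r})}.$$
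If $v\notin F$, all trials of $v$ fail. Telescoping then gives
$$\sum_{r:\,v_r=v}\nabla_rD_S(M)=\frac{M_v(F)}{1-w_v(F)}\qquad\text{on }\{v\notin F\}.\tag{10}$$

### C.2 Variance along an Inactive Chain

Fix a target $z$, and define
$$B_r=\{v_r\in\gamma_z,\ z\notin F\},\qquad b_r=\mathbb P(B_r\mid\mathcal H_{r-1},\text{ trial }r\text{ fails}),\qquad Z_r=\mathbb P(z\notin F\mid\mathcal H_r).$$
The event $B_r$ forces trial $r$ to fail, so $\mathbb P(B_r\mid\mathcal H_{r-1})=q_rb_r$.

The event $\{z\notin F\}$ is the disjoint union of $B_r$ and the event that $\gamma_z$ avoids $S\cup\{v_r\}$. The latter does not depend on $\mathrm{pa}(v_r)$. Thus the two possible values of $Z_r$ differ by $b_r$, and
$$Z_r-Z_{r-1}=\begin{cases}(1-q_r)b_r&\text{on failure},\\-q_rb_r&\text{on success}.\end{cases}\tag{11}$$

**Lemma 3.** *The variable $O=\sum_r\mathbf 1_{B_r}(1-q_r)b_r$ satisfies $\mathbb E\,e^{O/2}\le2$.*

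*Proof.* Condition on the whole chain from $z$, including the parent of its last node. If the chain meets $S$, then $O=0$.

Otherwise, under the conditional law, every trial at a node of $\gamma_z$ fails. The parents of the other nodes keep their original independent laws, so their trials still fail with probability $q_r$. The process
$$O_r=\sum_{l\le r}\mathbf 1\{v_l\in\gamma_z\}(1-q_l)b_l$$
is now predictable and nondecreasing. Keep $Z_r$, $q_r$ and $b_r$ as the functions of the history defined above. By (11), $Z_r-O_r$ is a martingale under the conditional law.

Let $W_r=O_m-O_{r-1}$. Since $Z_r\in[0,1]$, we have $\mathbb E[W_r\mid\mathcal H_{r-1}]\le1$. We finish with the classical energy argument (Garsia, 1973). For every integer $p\ge1$,
$$W_r^p\le p\sum_{l\ge r}(O_l-O_{l-1})W_l^{p-1}.$$
Predictability and induction on $p$ give $\mathbb E[W_r^p\mid\mathcal H_{r-1}]\le p!$. Hence $\mathbb E e^{O/2}\le\sum_{p\ge0}2^{-p}=2$. ∎

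**Lemma 4.** *For every function $X$ of the cascade,*
$$\mathbb E\sum_r\mathbf 1_{B_r}|\nabla_rX|\le33\Lambda\|X\|_1+N^{-5}\|X\|_2 .$$

*Proof.* By (11), the conditional covariance of the $r$-th increments of $Z_r$ and $\mathbb E[X\mid\mathcal H_r]$ is $-q_rb_r\nabla_rX$. The left side therefore equals $\mathbb E[hX]$, where
$$h=-\sum_r\operatorname{sign}(\nabla_rX)\,(Z_r-Z_{r-1}).$$
Burkholder's (1984) inequality states that, for $p\ge2$, multiplying martingale increments by predictable factors in $[-1,1]$ increases the $L^p$ norm of their sum by a factor at most $p-1$. Thus $\|h\|_p\le p$, and Markov's inequality gives $\mathbb P(|h|>ep)\le e^{-p}$. Also $|h|\le m\le N$. Therefore
$$\mathbb E[hX]\le ep\|X\|_1+Ne^{-p/2}\|X\|_2 .$$
Take $p=12\Lambda$. ∎

### C.3 A Common Leverage for the Whole Chain

**Proposition 3.** *Let $S_1,\dots,S_J$ be seed sets and $M^1,\dots,M^J$ be directions. Suppose that $D_{S_i}(M^j)=X_{ij}+X'_{ij}$, where both terms are functions of the cascade from $S_i$. Then*
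$$\sum_jg_{S_j}(M^j)\le n\sqrt{2n\log(2J)\sum_{i,j}\|X_{ij}\|_2^2}+n\sum_{i,j}\big(33\Lambda\|X'_{ij}\|_1+N^{-5}\|X'_{ij}\|_2\big).$$

*Proof.* Run all $J$ cascades on the same parents, and index their objects by $i$. Fix a target $z$. For each $v$, let $x_i^v\in\mathbb R^V$ be the indicator vector of $F_i^{-v}$ if $E_{S_i}(z,v)$ holds, and zero otherwise. By (3), the contribution of $z$ to the left side is
$$G_z=\mathbb E\sum_v\sum_j\langle x_j^v,M_v^j\rangle .$$

*Step 1: regress at each node.* Consider the $J\times n$ matrix with rows $x_i^v$. Let $\Pi^v$ be the orthogonal projector of $\mathbb R^J$ onto its column space. Then
$$x_j^v=\sum_i\Pi^v_{ij}x_i^v,\qquad\sum_j(\Pi_{ij}^v)^2=\Pi^v_{ii}=\min\Big\{\|a\|^2:\sum_la_lx_l^v=x_i^v\Big\}\le1.\tag{12}$$
Neither the rows nor $\Pi^v$ depend on $\mathrm{pa}(v)$.

*Step 2: pass to inactive chains.* Condition on all parents except $\mathrm{pa}(v)$, and suppose that $E_{S_i}(z,v)$ holds. The event $\{v\notin F_i\}$ has probability $1-w_v(F_i^{-v})>0$, and on it $F_i=F_i^{-v}$. Moreover,
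$$E_{S_i}(z,v)\cap\{v\notin F_i\}=\{v\in\gamma_z,\ z\notin F_i\}.$$
It follows that
$$\mathbb E\big[\Pi_{ij}^v\langle x_i^v,M_v^j\rangle\big]=\mathbb E\Big[\Pi^v_{ij}\,\mathbf 1\{v\in\gamma_z,\ z\notin F_i\}\,\frac{M_v^j(F_i)}{1-w_v(F_i)}\Big].$$
Combining this with (10) and (12),
$$G_z=\sum_{i,j}\mathbb E\sum_r\mathbf 1_{B_r}\,\Pi_{ij}^{v_r}\,\big(\nabla_rX_{ij}+\nabla_rX'_{ij}\big).\tag{13}$$
Here and below, the trials in a term with index $i$ are those of cascade $i$.

*Step 3: compare leverages.* Let $x_i^\circ$ be the indicator vector of $F_i$ if $z\notin F_i$, and zero otherwise. Let $\Pi^\circ$ be the corresponding projector. Its trace is at most $n$.

Suppose that $v\in\gamma_z$. For every $l$ with $z\notin F_l$, the event $E_{S_l}(z,v)$ holds and $v\notin F_l$, so $x_l^v=x_l^\circ$. If $z\notin F_i$, any representation of $x_i^\circ$ by the nonzero rows $x_l^\circ$ is therefore feasible in the minimum in (12). Hence
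$$\Pi_{ii}^v\le\Pi_{ii}^\circ\qquad\text{whenever }v\in\gamma_z\text{ and }z\notin F_i .$$
Let $O^i$ be the variable of Lemma 3 for cascade $i$. Then
$$\sum_{i,j}\mathbb E\sum_r\mathbf 1_{B_r}(\Pi_{ij}^{v_r})^2(1-q_r)b_r\le\mathbb E\sum_i\Pi_{ii}^\circ O^i\le n\,\mathbb E\max_iO^i\le2n\log(2J).\tag{14}$$
The last inequality follows from Lemma 3 and Jensen's inequality.

*Step 4: conclude.* Trials with $b_r=0$ contribute nothing to (13), and we omit them. Since $\mathbb P(B_r\mid\mathcal H_{r-1})=q_rb_r$, (9) gives
$$\mathbb E\sum_r\mathbf 1_{B_r}\frac{(\nabla_rX_{ij})^2}{(1-q_r)b_r}\le\|X_{ij}\|_2^2 .$$
By Cauchy–Schwarz and (14), the terms of (13) involving $X_{ij}$ sum to at most $\big(2n\log(2J)\sum_{i,j}\|X_{ij}\|_2^2\big)^{1/2}$. For the terms involving $X'_{ij}$, use $|\Pi_{ij}^v|\le1$ and Lemma 4. Summing over the $n$ targets completes the proof. ∎

## D REGRET UPPER BOUNDS

### D.1 Proof of Theorem 1, part 1

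Let $J=\lceil\Gamma\rceil$, so that $2\le J\le2\Gamma$. Fix a round $t$, condition on the history, and let $\nu$ be the posterior. Draw $w^0,\dots,w^J$ independently from $\nu$, and write $S_j=S_\star(w^j)$ for $1\le j\le J$ within this round. Let $\nu_j$ be $\nu$ conditioned on $S_\star(w)=S_j$. Define
$$M^j=\int w\,d\nu_j-\int w\,d\nu,\qquad Q_j^S=\int P_w^S\,d\nu_j,\qquad Q^S=\int P_w^S\,d\nu .$$
Scores, gradients and norms are taken at $w^0$. Set
$$I_t=\mathbb E\,\mathrm{KL}(Q_2^{S_1}\|Q^{S_1}),\qquad K_t=\mathbb E\,\mathrm{KL}(P_{w^0}^{S_1}\|P_{w^1}^{S_1})+\mathbb E\,\mathrm{KL}(P_{w^0}^{S_1}\|P_{w^2}^{S_1}).$$

**Information budgets.** The quantity $I_t$ is the conditional mutual information between $S_\star(w_\star)$ and the action and observation of round $t$. A posterior sample has the same conditional law as $w_\star$, so it falls outside $\mathcal C_t$ with unconditional probability at most $1/N$. Apply Proposition 1 to the algorithm's sample and to an additional independent sample. Together with the chain rule for mutual information, this gives
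$$\mathbb E\sum_tI_t\le\log|\mathcal S|,\qquad\mathbb E\sum_tK_t\le2\Gamma.\tag{15}$$

**Expansion.** The conditional expected regret of the round is $\Delta_t=\mathbb E[\sigma_{w^1}(S_1)-\sigma_{w^2}(S_1)]$. Expanding both terms around $w^0$ with (5), and using linearity of $g$, gives
$$\Delta_t\le\mathbb E\,g_{S_1}(M^1)+2nK_t.\tag{16}$$

**Splitting the scores.** Fix $i,j$, and put
$$P=P_{w^0}^{S_i},\qquad a=\sqrt{Q_j^{S_i}/P},\qquad b=\sqrt{Q^{S_i}/P},\qquad k_{ij}=\int\mathrm{KL}(P\|P_w^{S_i})\,d(\nu_j+\nu).$$
Integrating (4) gives $\|D_{S_i}(M^j)-(a^2-b^2)\|_1\le2k_{ij}$. We also have
$$a^2-b^2=2(a-b)+(a-1)^2-(b-1)^2,$$
and convexity of $H^2$ gives $\|a-1\|_2^2+\|b-1\|_2^2\le k_{ij}$.

Choose $X_{ij}=2(a-b)$ and $X'_{ij}=D_{S_i}(M^j)-X_{ij}$. Then
$$\|X'_{ij}\|_1\le3k_{ij},\qquad\|X_{ij}\|_2^2=4H^2(Q_j^{S_i},Q^{S_i})\le8k_{ij}.$$
We have $\mathbb Ek_{ii}=K_t$, and $\mathbb Ek_{ij}\le2K_t$ for $i\ne j$. Therefore
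$$\mathbb E\|X'_{ij}\|_1\le6K_t,\qquad\mathbb E\|X_{ii}\|_2^2\le8K_t,\qquad\mathbb E\|X_{ij}\|_2^2\le4I_t\quad(i\ne j).$$
Finally, $|D_{S_i}(M^j)|\le nN$ and $\|X_{ij}\|_2\le3$, so $\|X'_{ij}\|_2\le N^2$.

**Conclusion.** Apply Proposition 3, take expectations, use Jensen's inequality, and divide by $J$. With (16), this gives
$$\Delta_t\le n\sqrt{2n\log(2J)\,(4I_t+8K_t/J)}+CnJ\Lambda K_t+nJN^{-3}.$$
Sum over rounds and use Cauchy–Schwarz and (15). Since $4\log|\mathcal S|+16\le28\log|\mathcal S|$,
$$\mathbb E\sum_t\Delta_t\le n\sqrt{56\,nT\log(4\Gamma)\log|\mathcal S|}+C'n\Lambda\Gamma^2 .\qquad∎$$

### D.2 Proof of Proposition 2

First let $w_\star\in\mathcal W$. Write
$$v_\star=\sigma_\star(n-\sigma_\star),\qquad\Delta_t=\sigma_\star-\sigma_{w_\star}(S_t),\qquad K_t=\mathrm{KL}(P_{w_\star}^{S_t}\|P_{w_t}^{S_t}).$$
Since $0\le|F|\le n$, its variance under $S_t$ is at most
$$\sigma_{w_\star}(S_t)\big(n-\sigma_{w_\star}(S_t)\big)\le v_\star+n\Delta_t .$$
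When $w_\star\in\mathcal C_t$, optimism and (6) give
$$\Delta_t\le2\sqrt{(v_\star+n\Delta_t)K_t}+nK_t\le2\sqrt{v_\star K_t}+\tfrac12\Delta_t+3nK_t .$$
By Proposition 1, the regret is at most $4\sqrt{v_\star\Gamma T}+6n\Gamma+1$.

For general weights, apply Lemma 2. It changes the regret by at most $3$ and $v_\star$ by at most $n/T^2$. Both changes are absorbed in $Cn\Gamma$. ∎

## E REGRET LOWER BOUNDS

For any laws $P_0,P_1$ and any variable $G\in[0,T]$, the pointwise inequality $P_1\le2P_0+2(\sqrt{P_1}-\sqrt{P_0})^2$ gives
$$\mathbb E_1G\le2\,\mathbb E_0G+2T\,\mathrm{KL}(P_0\|P_1).\tag{17}$$
In both parts we fix a policy and bound its regret under a prior. When two laws are mixtures over the same remaining parameters, convexity lets us average their KL divergence over those parameters.

### E.1 Proof of Theorem 2, part 1

**Instances.** Let $R=\lfloor n/(3k)\rfloor\ge66$ and $\lambda=R/(R+2)$. Build $k$ disjoint ladders, and leave the other nodes isolated.

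A ladder has $R$ followers and rungs $\{a_j,b_j\}$ for $1\le j\le R$. Each follower gives weight $1/2$ to each of $a_1,b_1$. For $2\le j\le R$, both nodes of rung $j-1$ give weights $\lambda(1/2+x_j)$ and $\lambda(1/2-x_j)$ to $a_j$ and $b_j$. Set $x_1=0$.

The expected number of nodes below rung $j$ whose chain reaches that rung is $R$. This follows by induction from $\lambda(R+2)=R$. Hence
$$\sigma(\{a_j\})=1+R(\tfrac12+x_j),\qquad\sigma(\{b_j\})=1+R(\tfrac12-x_j).$$

Let $\varepsilon^2=(R-1)/(1200T)$, so that $\varepsilon\le1/4$. Independently, each ladder is *nominal* ($x=0$) with probability $1/2$. Otherwise, one uniformly chosen $j\in\{2,\dots,R\}$ has $x_j=\varepsilon$, and we call $a_j$ *good*.

The spread is subadditive, and it is additive across ladders. Comparing with the best single seed in each ladder gives
$$\mathbb E\,\mathrm{Regret}\ge R\varepsilon\,(kT/2-\mathbb EG),\tag{18}$$
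where $G$ is the total number of good seeds played.

**Information.** Call a rung *split* if its two nodes have different activation times, counting inactivity as time $\infty$. In a nominal ladder, let $s_j$ be the probability that rung $j$ is split, with $s_{R+1}=0$.

An unseeded rung $j<R$ can split only if one of its nodes picks $\bot$, or if its nodes pick different members of a split rung $j+1$. Rung $R$ can split only if it is seeded. Thus
$$s_j\le\mathbf 1\{\text{rung }j\text{ is seeded}\}+\tfrac12s_{j+1}+2(1-\lambda).$$
If the ladder contains $\ell$ seeds, summing gives $\sum_js_j\le2\ell+8$.

By (2), changing $x_j$ from $0$ to $\varepsilon$ contributes divergence only when rung $j$ is split. Each of the two affected nodes then contributes at most the $\chi^2$ divergence of its parent laws, which is at most $6\varepsilon^2$. The divergence per round is thus at most $12\varepsilon^2s_j$.

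**Averaging.** Let $\ell_g$ be the expected total number of seeds placed in ladder $g$, given that this ladder is nominal. Then $\sum_g\ell_g\le2kT$. Applying (17) to the number of plays of each $a_j$ gives
$$\mathbb EG\le\frac1{2(R-1)}\sum_g\big[2\ell_g+24T\varepsilon^2(2\ell_g+8T)\big]\le\frac{2kT+144kT^2\varepsilon^2}{R-1}\le\frac{kT}4 .$$
By (18), the expected regret is at least $R\varepsilon kT/4\ge c\,n\sqrt{nT/k}$. ∎

### E.2 Proof of Theorem 2, part 2

The case $k=1$ follows from part 1, so assume that $k'=k-1\ge1$.

**Instances.** Let $B=\lceil n/2\rceil$ and $d=n-B-1$. A hub $h$ has $B-1$ followers, each giving it weight one. The eligible nodes are a *mask* and $d$ *candidates*. The hub gives weight $1/2$ to the mask and weight $(1+\varepsilon\xi_u)/(8d)$ to candidate $u$. The $\xi_u$ are independent Bernoulli variables with mean $\alpha$, where
$$\alpha=\frac{k'}d\le\frac1{64},\qquad\varepsilon^2=\frac{d^3}{8k'T}\le1 .$$
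Then $\sigma(S)=|S|+B\,w_h(S)$ and $w_h(S)\le3/4$.

Call $u$ *good* if $\xi_u=1$, and let $g^\circ=\min\{k',\sum_u\xi_u\}$. An integer mean of a binomial variable is also a median (Kaas and Buhrman, 1980), so $\mathbb Eg^\circ\ge k'/2$.

Compare with the mask together with $k'$ candidates, of which $g^\circ$ are good. A seed set with $g$ good candidates has regret at least $B\varepsilon(g^\circ-g)/(8d)$. A seed set without the mask also has regret at least $B/4$.

Let $\rho$ be the expected cumulative regret divided by $B$, and let $G$ count the good seeds played. Then
$$\rho\ge\frac{\varepsilon}{8d}\Big(\frac{k'T}2-\mathbb EG\Big),\qquad\mathbb E[\text{number of unmasked rounds}]\le4\rho.\tag{19}$$
Suppose, for a contradiction, that $\rho<\varepsilon k'T/(32d)$.

**Information.** Given $S$, the cascade is determined by whether the hub activates. Let $K_u$ be the KL divergence from the law of the interaction given $\xi_u=0$ to its law given $\xi_u=1$.

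Only rounds that seed $u$ contribute to $K_u$. By the $\chi^2$ bound for Bernoulli variables, a masked round contributes at most $\varepsilon^2/(8d^2)$. An unmasked round with $\ell$ candidates contributes at most $\varepsilon^2/(2d\ell)$. Conditioning on $\xi_u=0$ increases a nonnegative expectation by a factor at most two. Hence
$$\sum_uK_u\le2\Big(\frac{k'T\varepsilon^2}{8d^2}+4\rho\,\frac{\varepsilon^2}{2d}\Big)\le\frac{k'T\varepsilon^2}{2d^2}.$$

**Averaging.** Applying (17) to the number of plays of each candidate gives
$$\mathbb EG\le\alpha\Big(4kT+\frac{k'T^2\varepsilon^2}{d^2}\Big)\le\frac{k'T}8+\frac{k'T}8 .$$
Now (19) gives $\rho\ge\varepsilon k'T/(32d)$, a contradiction. The expected regret is therefore at least
$$\frac{B\varepsilon k'T}{32d}=\frac B{32}\sqrt{\frac{dk'T}8}\ge c\,n\sqrt{nkT}.\qquad∎$$
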